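\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bC}{\bm{C}}
\newcommand{\bI}{\bm{I}}\newcommand{\bM}{\bm{M}}\newcommand{\bP}{\bm{P}}
\newcommand{\bU}{\bm{U}}\newcommand{\bY}{\bm{Y}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\be}{\bm{e}}\newcommand{\bh}{\bm{h}}\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}\newcommand{\bz}{\bm{z}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}
\title{Diverse and Discriminative Distributed Representations\\ under Arbitrary Label Skew}
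\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed maximal coding rate reduction (MCR$^2$), the nodes of a network maximize the sum of their local rate reductions while agreeing on the second moment of every class. The existing guarantee for this problem assumes identical class proportions in all nodes, which turns it into the centralized problem, and a feature dimension at least the sum of prescribed class ranks. We remove both assumptions. When the dimension is large enough, we determine all optimal solutions for every label distribution and every coding precision. The classes are orthogonal in all of them if and only if every two labels meet in some node, and the nonzero singular values of each class are all equal. Without rank constraints, we find a sharp transition that does not depend on the dimension. If, for each class, the nodes that hold it but miss another label own fewer samples than the class has, then one dimension per class suffices for exact orthogonality beyond an explicit, dimension-free precision. If this inequality is strictly reversed for one class, orthogonality fails at high precision in every dimension. The exponent of the precision threshold is optimal up to an absolute constant. We also prove a rank law for all label distributions, and we correct the precision condition under which full rank was previously asserted.
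\end{abstract}

\begin{IEEEkeywords}
Distributed learning, representation learning, label skew, maximal coding rate reduction.
\end{IEEEkeywords}

\section{Introduction}\label{Sec1}
Devices that learn a common representation rarely observe the same mixture of classes. Some labels dominate in one node, are rare in a second and are absent from a third. A useful representation should nevertheless separate the classes across the whole network and retain the variation inside each class. The MCR$^2$ principle \cite{yu2020} pursues these goals by mapping the classes to orthogonal subspaces of large dimension.

Tian, Ben Issaid and Bennis \cite{tian2026} recently gave a decentralized version of this principle. Their nodes exchange only class-wise second moments, so the local encoders need not share an architecture. Their main guarantee \cite[Theorem~1]{tian2026} concerns $K$ classes of sizes $m_k$ and total size $m$, features in $\mathbb{R}^d$, rank bounds $d_k$ and a precision parameter $\epsilon$. It assumes that all nodes have the same class proportions and that
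\begin{equation}\label{old}
d\ge\sum_{k=1}^K d_k,\qquad \epsilon^4<\min_k\frac{m_k}{m}\cdot\frac{d^2}{d_k^2}.
\end{equation}
It asserts that the optimal class subspaces are orthogonal, that class $k$ has rank $d_k$, and that its $d_k-1$ largest singular values coincide. For non-i.i.d.\ data the nodes are grouped into clusters, and equal proportions are required of the clusters instead \cite[Assumption~4 and Theorem~3]{tian2026}.

Equal proportions make the distributed and the centralized objectives identical on the feasible set. The guarantee therefore does not cover the situation in which distributing the data changes the problem. It also depends on rank bounds that the training algorithms do not impose. This work asks which label distributions lead to diverse and discriminative representations once these restrictions are dropped.

\subsection{Related Works}
\textbf{Centralized rate reduction.} The coding rate goes back to \cite{ma2007}. The conclusions above were stated for pooled data under \eqref{old} in \cite{yu2020,chan2022}, and \cite{chan2022} notes that orthogonality may be lost when $d<\sum_kd_k$. Wang et al.\ \cite{wang2024} replaced the norm constraints by a penalty. Without rank bounds, they showed that the local maximizers then have orthogonal classes and equal nonzero singular values within a class, although entire classes may vanish. They connect this to the constrained problem for equal class sizes, at a precision exponential in the number of samples. A local error bound for the penalized problem was obtained in \cite{wang2026}, and \cite{buchanan2026} gives a recent account of the area. All these results involve a single expansion term, computed from the pooled features.

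\textbf{Distributed rate reduction.} The federated method in \cite{cervino2022} averages models trained on local rate reductions, but its geometric guarantee refers to the pooled objective. Subspace fusion for multi-view data is studied in \cite{tian2025}. The closest work is \cite{tian2026}, whose formulation we adopt. We know of no earlier description of its maximizers for unequal local proportions.

\textbf{Losses summed over subsets of the data.} For the supervised contrastive loss with nonnegative features, Kini et al.\ \cite{kini2023} showed that a unique orthogonal geometry requires every two classes to meet in a batch. The co-occurrence condition in our Theorem~\ref{t1} is an analogue of theirs. Theorem~\ref{t2} shows that, for rate reduction without rank bounds, a different condition decides the matter.

\subsection{Contribution}
We analyze the sum of the local objectives directly. The results are as follows.
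\begin{itemize}
\item For $d\ge\sum_kd_k$, we determine all optimal solutions, with no condition on the class proportions or on the precision (Theorem~\ref{t1}). Classes that meet in a node are exactly orthogonal, and all nonzero singular values of a class are equal. Both properties hold at every local maximizer.
\item We replace $d\ge\sum_kd_k$ by the necessary condition $d\ge K$, and allow the rank bounds to be dropped (Theorem~\ref{t2}). A counting criterion on the nodes that miss labels decides, up to the case of equality, whether the optimal classes are orthogonal at high precision. The sufficient precision is explicit and independent of $d$, and its exponent is optimal up to a constant (Proposition~\ref{p2}).
\item For every label distribution and every dimension, we prove that the optimal ranks at high precision maximize an explicit concave piecewise linear function (Theorem~\ref{t3}). This also describes what happens when orthogonality fails.
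\end{itemize}
Two devices come from \cite{yu2020}: bounding a log-determinant by its class blocks, and testing a spectrum by moving mass between two eigenvalues. The new ingredients are a curvature inequality valid for every mixture of local proportions, and a rank-reducing exchange that controls all nodes simultaneously.

Section~\ref{Sec2} sets up the model and Section~\ref{Sec3} reformulates it. Section~\ref{Sec4} states the guarantees, Section~\ref{Sec5} works through examples, and Section~\ref{Sec6} concludes. The proofs are in the Appendix.

\section{Preliminary}\label{Sec2}
\subsection{System Model}
Node $i\in\{1,\dots,N\}$ holds $m_{i,k}\ge0$ samples of class $k\in\cK=\{1,\dots,K\}$. Its label set is $\cK_i=\{k:m_{i,k}>0\}$. We write $m_i$, $m_k$ and $m$ for the numbers of samples in node $i$, in class $k$ and in total, and put
\[
w_i=\frac{m_i}{m},\qquad p_{i,k}=\frac{m_{i,k}}{m_i},\qquad \pi_k=\frac{m_k}{m}=\sum_iw_ip_{i,k}.
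\]
The features of class $k$ in node $i$ form $\bZ_{i,k}\in\mathbb{R}^{d\times m_{i,k}}$. Concatenation over the classes gives $\bZ_i$, and concatenation over the nodes gives $\bZ_k$. As in the property guarantees of \cite{yu2020,tian2026}, the features are free variables.

\subsection{Distributed Maximal Coding Rate Reduction}
Let $a=d/\epsilon^2$ and $L(\bA)=\log\det(\bI+\bA)$, with natural logarithms. The problem of \cite{tian2026} is
\begin{align}
\max_{\bZ}\quad&\sum_{i=1}^N\Big[\frac{m_i}{2m}L\Big(\frac{a}{m_i}\bZ_i\bZ_i^T\Big)-\sum_{k\in\cK_i}\frac{m_{i,k}}{2m}L\Big(\frac{a}{m_{i,k}}\bZ_{i,k}\bZ_{i,k}^T\Big)\Big]\label{opt}\\
\text{s.t.}\quad&\|\bZ_{i,k}\|_F^2=m_{i,k},\qquad \rank\bZ_k\le d_k,\qquad
\frac{\bZ_{i,k}\bZ_{i,k}^T}{m_{i,k}}=\frac{\bZ_{j,k}\bZ_{j,k}^T}{m_{j,k}}\quad(k\in\cK_i\cap\cK_j).\notag
\end{align}
Consensus is imposed among all holders of a label, as in the non-i.i.d.\ part of \cite{tian2026}. If every node holds every label, this is the same as consensus along the edges of a connected network.

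We use two conventions, neither of which loses generality. First, consensus forces $\rank\bZ_k\le m_{i,k}$ for every holder $i$ of class $k$. We therefore take $1\le d_k\le d$, and $d_k\le m_{i,k}$ for these nodes. The problem is \emph{uncapped} if $d_k=d$ for all $k$. Second, a node with a single label contributes zero to \eqref{opt}. We discard such nodes, and any class held only by them, before computing $w_i$ and $\pi_k$. Thus $|\cK_i|\ge2$ and $p_{i,k}<1$ throughout.

\section{Reformulation for Arbitrary Data Distributions}\label{Sec3}
For a feasible $\bZ$, let $\bA_k=a\bZ_k\bZ_k^T/m_k$ and $\bA=(\bA_1,\dots,\bA_K)$. Define
\begin{equation}\label{Phi}
\bM_i=\bI+\sum_kp_{i,k}\bA_k,\qquad \Phi(\bA)=\sum_iw_i\log\det\bM_i-\sum_k\pi_kL(\bA_k).
\end{equation}

\begin{proposition}\label{p1}
(Reformulation.) The map $\bZ\mapsto\bA$ sends the feasible set of \eqref{opt} onto the compact set defined by $\bA_k\succeq\bm0$, $\tr\bA_k=a$ and $\rank\bA_k\le d_k$. The objective of \eqref{opt} equals $\Phi(\bA)/2$, and local maximizers are sent to local maximizers.
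\end{proposition}
\begin{proof}See Appendix A.\end{proof}

\begin{remark}\label{r1}
(Clustered formulation.) In the non-i.i.d.\ formulation of \cite{tian2026}, node $i$ belongs to $S_i\ge1$ clusters and contributes its sample counts and second moments to each with weight $1/S_i$. Cluster $s$ thus has $m_k^s=\sum_{i\in s}m_{i,k}/S_i$ samples of class $k$, and $m^s=\sum_km_k^s$ in total. The objective is that of \eqref{opt} with clusters in place of nodes.\footnote{We take the weight of the compression term to be $m_k^s/(2m)$. The display in \cite{tian2026} has a further factor $1/S_i$ with an unbound index $i$, which has to be omitted for the decomposition derived there to hold.} It equals $\Phi/2$ with $w_s=m^s/m$ and $p_{s,k}=m_k^s/m^s$, so all results below apply to it. By construction, every cluster holds every label.
\end{remark}

Write $k\sim l$ if $k\ne l$ and some node holds both labels. The \emph{rank vector} $\br$ of a solution has entries $r_k=\rank\bZ_k$ and lies in $\cB=\prod_k\{1,\dots,d_k\}$. A solution is called
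\begin{itemize}
\item \emph{discriminative} if $\bZ_k^T\bZ_l=\bm0$ for all $k\ne l$, which covers orthogonality both within and among nodes;
\item \emph{separated} if $\bZ_k^T\bZ_l=\bm0$ whenever $k\sim l$;
\item \emph{flat} if all nonzero singular values of each $\bZ_k$ equal $\sqrt{m_k/r_k}$.
\end{itemize}
We say that $\br$ \emph{fits} if there are subspaces $V_k\subseteq\mathbb{R}^d$ with $\dim V_k=r_k$ and $V_k\perp V_l$ whenever $k\sim l$. This is a subspace version of an orthogonal representation of a graph \cite{lovasz1979}. Every $\br$ with $\sum_kr_k\le d$ fits. Finally, let
\begin{equation}\label{fg}
f_k(t)=\sum_iw_i\log(1+p_{i,k}t)-\pi_k\log(1+t),\qquad g_k(r)=rf_k(a/r),
\end{equation}
and let $\cR_k$ be the set of maximizers of $g_k$ on $\{1,\dots,d_k\}$. A separated flat solution has $\Phi=\sum_kg_k(r_k)$.

\section{Theoretical Analysis}\label{Sec4}
We first keep the dimension large and remove the conditions on the proportions and on the precision. Let $\underline p_k$ be the smallest positive value of $p_{i,k}$ over the nodes.

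\begin{theorem}\label{t1}
(Property Guarantees at Every Precision) For every label distribution and every $\epsilon>0$, problem \eqref{opt} has the following properties.
\begin{enumerate}
\item (Optimal solutions) Suppose that some vector in $\prod_k\cR_k$ fits, as is the case when $d\ge\sum_kd_k$. Then a feasible solution is optimal if and only if it is separated and flat and $r_k\in\cR_k$ for all $k$.
\item (Between-class discriminative) If $d\ge\sum_kd_k$, then all optimal solutions are discriminative if and only if every two labels meet in some node.
\item (Within-class diverse) The function $f_k(t)/t$ has a unique maximizer $\tau_k>0$. Each element of $\cR_k$ is $\lfloor a/\tau_k\rfloor$ or $\lceil a/\tau_k\rceil$, clipped to $[1,d_k]$. For $d_k\ge2$, we have $\cR_k=\{d_k\}$ if and only if $g_k(d_k)>g_k(d_k-1)$. This holds in particular when
\begin{equation}\label{new}
\epsilon^4\le\frac{\underline p_k}{15\log(4/\underline p_k)}\cdot\frac{d^2}{d_k^2}.
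\end{equation}
\item (Local maximizers) If $d\ge d_k+\sum_{l\sim k}d_l$ for all $k$, then every local maximizer is separated and flat.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

Thus a label skew of any strength preserves exact orthogonality as long as the labels meet pairwise, and no class has an exceptional smaller nonzero singular value. The optimal ranks do depend on the skew. The precision condition in \eqref{old} cannot replace \eqref{new}: it does not imply full rank even for equal proportions. Section~\ref{Sec5}-A demonstrates both facts.

When $d<\sum_kd_k$, the classes compete for dimensions, and pairwise co-occurrence is no longer enough. Call node $i$ \emph{complete} if $\cK_i=\cK$, let $\cC$ be the set of complete nodes, and put
\[
W=\sum_{i\in\cC}w_i,\qquad \omega_k=\sum_{i\notin\cC:\ k\in\cK_i}w_i .
\]
So $\omega_k$ is the fraction of all samples owned by the nodes that hold label $k$ and miss some other label. If $\cC\neq\emptyset$, define
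\[
p=\min_{i\in\cC,\ k\in\cK}p_{i,k},\qquad \kappa=\min_k\,(\pi_k-\omega_k)\Big(1-\frac{\pi_k}{W}\Big).
\]

\begin{theorem}\label{t2}
(Property Guarantees in Every Dimension) Let $d\ge K$.
\begin{enumerate}
\item Suppose that $\omega_k<\pi_k$ for all $k$. Then $W>1/2$ and $\kappa>0$. If
\begin{equation}\label{prec}
\epsilon\le p^{9/\kappa},
\end{equation}
then, for arbitrary rank bounds, a feasible solution is optimal if and only if it is discriminative and flat and its rank vector solves
\begin{equation}\label{alloc}
\max\Big\{\sum_kg_k(r_k):\ \br\in\cB,\ \sum_kr_k\le d\Big\}.
\end{equation}
Every optimal solution satisfies $\sum_kr_k=\min\{d,\sum_kd_k\}$.
\item Suppose that $\omega_k>\pi_k$ for some $k$ and that the problem is uncapped. Then for all sufficiently small $\epsilon$, no optimal solution is discriminative.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

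The condition $d\ge K$ is necessary for a discriminative solution to exist. Condition \eqref{prec} involves only proportions, and so does not deteriorate as the dimension, the rank bounds or the sample size grow. If all nodes or clusters are complete, then $\omega_k=0$, $W=1$ and $\kappa=\min_k\pi_k(1-\pi_k)\ge\pi_{\min}/2$, where $\pi_{\min}=\min_k\pi_k$. With Remark~\ref{r1}, this gives the following consequence for the two settings of \cite{tian2026}.

\begin{corollary}\label{c1}
Consider \eqref{opt} with every node holding every label, or the clustered formulation. Whatever the class proportions, every optimal solution is discriminative and flat if $d\ge\sum_kd_k$, and also if $d\ge K$ and $\epsilon\le p^{18/\pi_{\min}}$.
\end{corollary}

The precision required in \eqref{prec} is very high. In the worst case this cannot be avoided.

\begin{proposition}\label{p2}
(Sharpness of the precision.) Let $0<\alpha\le1/4$ and $0<p<(\alpha/16)^2$ be rational. There is an uncapped instance with $K=d=3$, two complete nodes, smallest local proportion $p$ and $\kappa=\alpha(1-\alpha)$, in which no optimal solution is discriminative at $\epsilon=p^{1/(8\alpha)}$. In particular, the constant $9$ in \eqref{prec} cannot be replaced by $1/11$.
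\end{proposition}
\begin{proof}See Appendix D.\end{proof}

The last result applies on both sides of the transition. For a vector $\br$ of nonnegative integers, write $r(\cK_i)=\sum_{k\in\cK_i}r_k$ and define
\begin{equation}\label{Gamma}
\Gamma(\br)=\sum_iw_i\min\{d,r(\cK_i)\}-\sum_k\pi_kr_k .
\end{equation}
This is the coefficient of $\log a$ in $\Phi$ for subspaces in general position, as in a degrees-of-freedom count in communication theory.

\begin{theorem}\label{t3}
(Rank Law) Fix any label distribution, dimension and rank bounds. There is $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$, the rank vector of every optimal solution maximizes $\Gamma$ over $\cB$. An optimal solution is separated if and only if its rank vector fits, and in that case it is flat.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

Theorem~\ref{t3} concerns exact ranks at a positive $\epsilon$. The remaining singular values are zero, and not merely small.

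\section{Numerical Examples}\label{Sec5}
All values in this section are computed in closed form.

\subsection{Examples with Rank Bounds}
Let $K=2$, $d=4$ and $d_1=d_2=2$. Take two nodes of equal size with proportions $(q,1-q)$ and $(1-q,q)$, and put $c=q(1-q)$. Then $f_k(t)=\frac12\log(1+ct^2/(1+t))$, and hence
\[
e^{2g_k(1)}=1+\frac{ca^2}{1+a},\qquad e^{2g_k(2)}=\Big(1+\frac{ca^2}{4+2a}\Big)^2 .
\]

\textbf{The skew changes the optimum.} For $\epsilon^2=2/3$ we have $a=6$, and $g_k(2)>g_k(1)$ exactly when $c>8/63$. By Theorem~\ref{t1}, both optimal ranks are $2$ for $q=1/2$, and both are $1$ for $q=1/10$. The pooled class sizes are the same in the two cases, so the distributed problem is not equivalent to the centralized one.

\textbf{Condition \eqref{old} does not give full rank.} For $q=1/2$ and $\epsilon=1$, all hypotheses of \cite[Theorem~1]{tian2026} hold. Here $a=4$ and $e^{2g_k(1)}=9/5>16/9=e^{2g_k(2)}$. Every optimal class therefore has rank $1<d_k$. This contradicts the rank assertion of that theorem, which is inherited from \cite[Theorem~2.1]{yu2020}. The orthogonality assertions of both are unaffected.

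\subsection{Examples without Rank Bounds}
\textbf{The transition.} Let $\pi_k=1/K$, let every incomplete node hold $n$ labels, and let all $\omega_k$ be equal. Then $\omega_k=n(1-W)/K$. By Theorem~\ref{t2}, for $d\ge K$ and high precision, the optimal classes are orthogonal if the incomplete nodes own less than a fraction $1/n$ of the data, and are not orthogonal if they own more.

\textbf{Two labels per node.} Let $K\ge3$ and let $d$ be even. Take one node for each pair of labels, with equal sizes and proportions $(1/2,1/2)$. Then $\Gamma$ is the average over the pairs of $\min\{d,r_k+r_l\}-(r_k+r_l)/2$, and its only maximizer is $r_k\equiv d/2$. By Theorem~\ref{t3}, every class fills half of the space at high precision. If $\bP_k$ projects onto the subspace of class $k$, the inequality $\tr[(\sum_k\bP_k)^2]\ge(Kd/2)^2/d$ gives the Welch-type bound
\[
\frac{1}{K(K-1)}\sum_{k\ne l}\frac{\tr(\bP_k\bP_l)}{d/2}\ge\frac{K-2}{2(K-1)}\ge\frac14 .
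\]
Although every two labels meet, the mean squared cosine of the principal angles is at least $1/4$, however large $d$ is.

\section{Conclusion}\label{Sec6}
Equal class proportions are not needed for distributed MCR$^2$ to have diverse and discriminative optima. With enough dimensions, pairwise co-occurrence of the labels is the exact condition. Without rank bounds and at high precision, the comparison of $\omega_k$ with $\pi_k$ takes its place. We have not decided the boundary case $\max_k(\omega_k-\pi_k)=0$, nor classified the optima at intermediate precision when the preferred ranks do not fit. Our results describe maximizers over free features, and make no claim about the convergence of neural network training.

\section*{Appendix}
Throughout, $b=\epsilon^{-2}=a/d$, and $t_{k,1}\ge\dots\ge t_{k,d}\ge0$ are the eigenvalues of $\bA_k$. Note that $t_{k,1}\ge b$. The standard matrix facts that we use can be found in \cite{horn2013}.

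\subsection{Proof of Proposition \ref{p1}}
By consensus, $\bZ_{i,k}\bZ_{i,k}^T=m_{i,k}\bA_k/a$ for every holder $i$ of class $k$. Substitution gives the constraints on $\bA$ and the value $\Phi/2$. Conversely, $m_{i,k}\bA_k/a$ has a factor with $m_{i,k}$ columns, because its rank is at most $d_k\le m_{i,k}$. So the map is onto.

Suppose that $\bZ$ is mapped to a point $\bA$ that is not a local maximizer. Take feasible $\bA^{(n)}\to\bA$ with $\Phi(\bA^{(n)})>\Phi(\bA)$, and preimages $\bY^{(n)}$. Along a subsequence, $\bY^{(n)}$ converges to a preimage $\bY$ of $\bA$. Since $\bY_{i,k}\bY_{i,k}^T=\bZ_{i,k}\bZ_{i,k}^T$, we have $\bZ_{i,k}=\bY_{i,k}\bm{Q}_{i,k}$ with $\bm{Q}_{i,k}$ orthogonal. The feasible points with blocks $\bY_{i,k}^{(n)}\bm{Q}_{i,k}$ converge to $\bZ$ and have larger values, so $\bZ$ is not a local maximizer. \qed

From now on we work with $\bA$. The relation $\bZ_k^T\bZ_l=\bm0$ means $\bA_k\bA_l=\bm0$, and flatness means that the positive eigenvalues of each $\bA_k$ are equal.

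\subsection{Proof of Theorem \ref{t1}}
\begin{lemma}\label{l1}
Let $f=f_k$. If $0<s<t$ and $f'(s)=f'(t)$, then $f''(s)+f''(t)>0$. Moreover, there is $\tau_k>0$ such that $f(t)-tf'(t)$ is negative on $(0,\tau_k)$ and positive on $(\tau_k,\infty)$.
\end{lemma}
\begin{proof}
All sums run over the holders of class $k$. With $c_i=w_ip_{i,k}(1-p_{i,k})>0$,
\[
\psi(t):=(1+t)f'(t)=\sum_i\frac{c_it}{1+p_{i,k}t}.
\]
Let $f'(s)=f'(t)=\lambda$, and put $\mu_i=(1+p_{i,k}s)^{-1}$ and $\nu_i=(1+p_{i,k}t)^{-1}$, so that $\mu_i>\nu_i$. Then
\[
\lambda=\frac{\psi(t)-\psi(s)}{t-s}=\sum_ic_i\mu_i\nu_i,\qquad
\psi'(s)=\sum_ic_i\mu_i^2,\qquad \psi'(t)=\sum_ic_i\nu_i^2 .
\]
Since $\psi'(x)=f'(x)+(1+x)f''(x)$, we obtain
\[
f''(s)=\frac{1}{1+s}\sum_ic_i\mu_i(\mu_i-\nu_i)>0,\qquad
f''(t)=-\frac{1}{1+t}\sum_ic_i\nu_i(\mu_i-\nu_i)<0 .
\]
Their sum is positive because $\mu_i/(1+s)>\nu_i/(1+t)$.

The two signs also show that $f'$ takes no value three times. As $f'$ is continuous and positive on $(0,\infty)$ and tends to zero at both ends, it first increases strictly and then decreases strictly. The function $f-tf'$ vanishes at zero and has derivative $-tf''$, so it first decreases strictly and then increases strictly. It tends to $+\infty$, since $tf'(t)$ has a finite positive limit and hence $f(t)\to\infty$. This gives $\tau_k$.
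\end{proof}

\begin{lemma}\label{l2}
Every feasible $\bA$ satisfies
\begin{equation}\label{fischer}
\Phi(\bA)\le\sum_k\sum_jf_k(t_{k,j}),
\end{equation}
with equality if and only if it is separated. The $k$-th inner sum is at most $\max_{1\le r\le d_k}g_k(r)$, where $r$ is an integer, with equality if and only if the positive eigenvalues of $\bA_k$ are equal and $r_k\in\cR_k$. A separated local maximizer is flat. An optimal solution whose rank vector fits is separated and flat.
\end{lemma}
\begin{proof}
Write $\bA_k=\bU_k\bU_k^T$ with $\bU_k\in\mathbb{R}^{d\times r_k}$. Then $\det\bM_i=\det(\bI+\bm{G}_i)$, where $\bm{G}_i$ is the Gram matrix with blocks $\sqrt{p_{i,k}p_{i,l}}\,\bU_k^T\bU_l$ for $k,l\in\cK_i$. By Fischer's inequality, the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks, with equality if and only if the other blocks vanish. Thus $\log\det\bM_i\le\sum_kL(p_{i,k}\bA_k)$. Summing with weights $w_i$ proves \eqref{fischer} and its equality case.

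Next consider $\sum_{j\le d_k}f_k(t_j)$ on the simplex $t_j\ge0$, $\sum_jt_j=a$. Suppose that a local maximizer has two coordinates $0<s<t$. Perturbing them to $s+x$ and $t-x$ gives $f_k'(s)=f_k'(t)$ and $f_k''(s)+f_k''(t)\le0$, contrary to Lemma~\ref{l1}. So the positive coordinates of every local maximizer are equal, which proves the claim on the inner sums. The same perturbation, with the eigenvectors fixed, keeps a solution separated. Hence a separated local maximizer of $\Phi$ is flat.

Finally, let $\bA$ be optimal and let its rank vector fit. Placing the same spectra on fitting subspaces gives a feasible solution whose value is the right side of \eqref{fischer}. So $\bA$ attains equality in \eqref{fischer}. It is therefore separated, and hence flat.
\end{proof}

\emph{Property 1).} By Lemma~\ref{l2}, $\Phi\le\sum_k\max_rg_k(r)$, with equality exactly for the solutions described. The hypothesis provides one of them.

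\emph{Property 2).} If all labels meet pairwise, separated means discriminative. Otherwise let $k\ne l$ with $k\not\sim l$. Take an optimal solution on mutually orthogonal subspaces $V_1,\dots,V_K$, with $r_k\le r_l$, say. Move class $k$ to an $r_k$-dimensional subspace of $V_l$. The result is separated and flat with the same ranks. It is optimal but not discriminative.

\emph{Property 3).} By Lemma~\ref{l1}, $f_k(t)/t$ increases strictly up to $\tau_k$ and decreases strictly afterwards. As a function of a real $r>0$, therefore, $g_k(r)$ increases strictly up to $a/\tau_k$ and decreases strictly afterwards. It only remains to show that \eqref{new} implies $a/d_k\ge\tau_k$. Put
\[
\chi(x)=\log(1+x)-\frac{x}{1+x}=x^2\int_0^1\frac{s\,ds}{(1+xs)^2}.
\]
Then
\begin{equation}\label{chi}
f_k(t)-tf_k'(t)=\sum_iw_i\big[\chi(p_{i,k}t)-p_{i,k}\chi(t)\big].
\end{equation}
Let $t=a/d_k$ and $q=p_{i,k}>0$. By \eqref{new}, $qt^2\ge15\log(4/q)$. We check that $\chi(qt)\ge q\chi(t)$.

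The function $\chi$ is concave on $[1,\infty)$, and $\chi(3)>0.63>9/16=3\chi'(3)$. So $\chi(x)/x$ decreases on $[3,\infty)$, which settles the case $qt\ge3$. If $qt<3$, we use that $\chi(x)/x^2$ decreases and that $\chi(3)/9>1/15$:
\[
\chi(qt)\ge\frac{q^2t^2}{15}\ge q\log\frac4q\ge q\log(1+t)\ge q\chi(t).
\]
Thus \eqref{chi} is nonnegative, and $t\ge\tau_k$.

\emph{Property 4).} Let $\bA$ be a local maximizer, fix $k$, and write $\bA_k=\bU\bU^T$ with $\bU\in\mathbb{R}^{d\times r_k}$. Let $\bP$ be the orthogonal projector onto the sum of the ranges of the $\bA_l$ with $l\sim k$. By hypothesis $\dim\ker\bP\ge r_k$. The polar decomposition therefore gives $(\bI-\bP)\bU=\bm{Q}\bm{T}^{1/2}$, where $\bm{T}=\bU^T(\bI-\bP)\bU$ and $\bm{Q}$ has $r_k$ orthonormal columns in $\ker\bP$. The path
\[
\bU(s)=\sqrt{1-s}\,\bP\bU+\bm{Q}(\bm{T}+s\bU^T\bP\bU)^{1/2},\qquad 0\le s\le1,
\]
is continuous, starts at $\bU$, and satisfies $\bU(s)^T\bU(s)=\bU^T\bU$. Replacing $\bA_k$ by $\bU(s)\bU(s)^T$ thus preserves its spectrum.

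For a holder $i$ of class $k$, let $\bB_i=\bM_i-p_{i,k}\bA_k$ and $\bm{H}_i=\bI-\bB_i^{-1}\succeq\bm0$. The range of $\bm{H}_i$ is the sum of the ranges of the other classes in node $i$, so $\bm{H}_i=\bP\bm{H}_i\bP$. Along the path,
\[
\det\bM_i(s)=\det\bB_i\cdot\det\big(\bI+p_{i,k}\bU^T\bU-(1-s)p_{i,k}\bU^T\bm{H}_i\bU\big).
\]
This is nondecreasing in $s$, and strictly increasing unless $\bm{H}_i\bU=\bm0$. All other terms of $\Phi$ are constant. Local maximality forces $\bm{H}_i\bU=\bm0$ for every holder $i$. So $\bA$ is separated, and it is flat by Lemma~\ref{l2}. \qed

\subsection{Proof of Theorem \ref{t2}}
We first record an optimality condition that is also used in Appendix E.

\begin{lemma}\label{l3}
Let $\bA$ be optimal, and let $\bu$ be a unit eigenvector of $\bA_k$ with eigenvalue $t>0$. Then
\begin{equation}\label{foc}
\frac{\pi_k}{1+t}\le\sum_iw_ip_{i,k}\bu^T\bM_i^{-1}\bu+\frac1b,\qquad\text{and}\qquad
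p_{i,k}\bu^T\bM_i^{-1}\bu\le\frac{p_{i,k}}{1+p_{i,k}t}<\frac1{1+t}.
\end{equation}
\end{lemma}
\begin{proof}
The second statement follows from $\bM_i\succeq\bI+p_{i,k}\bA_k$ and $p_{i,k}<1$. The first is trivial if $t\ge b$. Otherwise let $\be$ be a unit eigenvector for $t_{k,1}\ge b$. The matrix $\bA_k+s(\be\be^T-\bu\bu^T)$ is feasible for $0\le s\le t$. The derivative of $\Phi$ at $s=0$ is therefore nonpositive:
\[
\sum_iw_ip_{i,k}\big(\be^T\bM_i^{-1}\be-\bu^T\bM_i^{-1}\bu\big)-\frac{\pi_k}{1+t_{k,1}}+\frac{\pi_k}{1+t}\le0 .
\]
Dropping the nonnegative terms $\be^T\bM_i^{-1}\be$ gives the claim.
\end{proof}

\emph{Part 1).} We show that all positive eigenvalues of an optimal solution are large, and then that a linear dependence among the classes would allow one of them to be removed at a profit.

Put $\Delta_k=\pi_k-\omega_k\in(0,1)$ and $\beta_k=1-\pi_k/W$. Every node has at least two labels, so
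\[
0<\sum_k\Delta_k=1-\sum_{i\notin\cC}w_i|\cK_i|\le2W-1 .
\]
For the same reason $\sum_{l\ne k}\omega_l\ge1-W$, and hence
\[
W-\pi_k=\sum_{l\ne k}\pi_l-(1-W)\ge\sum_{l\ne k}\Delta_l>0 .
\]
Thus $W>1/2$, $0<\beta_k<1$ and $\kappa=\min_k\Delta_k\beta_k>0$. We have $p\le1/K\le1/2$, and \eqref{prec} reads
\begin{equation}\label{prec2}
\kappa\log b\ge18\log(1/p).
\end{equation}
In particular $b>1$. Let $\bA$ be an optimal solution.

\emph{Step 1: Every positive eigenvalue $t$ of $\bA_k$ satisfies}
\begin{equation}\label{gap}
\Delta_k\log(1+t)>\log(32K/p^2).
\end{equation}
Let $\bu$ be a unit eigenvector for $t$, and let $\xi=\max_{i\in\cC}\bu^T\bM_i^{-1}\bu$. For $i,j\in\cC$ we have $p\bM_i\preceq\bM_j$. Hence $\bu^T\bM_i^{-1}\bu\ge p\xi$ for all $i\in\cC$.

Replace $\bA_k$ by $(1-1/d)\bA_k+b\bu\bu^T$, which has the same trace and range. This increases $L(\bA_k)$ by at most $\log(1+b)$. The new local matrices satisfy
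\[
\bM_i'\succeq(1-1/d)(\bM_i+p_{i,k}b\,\bu\bu^T),
\]
and $(1-1/d)^d\ge1/4$ because $d\ge2$. Optimality gives
\[
W\log(1+p^2b\xi)\le\log4+\pi_k\log(1+b)\le\log8+\pi_k\log b .
\]
Since $W>1/2$, it follows that $\xi\le64p^{-2}b^{-\beta_k}$. Now apply the first inequality of \eqref{foc}, and bound the incomplete nodes by the second. This yields
\[
\frac{\Delta_k}{1+t}\le\xi+\frac1b\le65p^{-2}b^{-\beta_k}.
\]
Using $\Delta_k\log\Delta_k\ge-1/e$, \eqref{prec2} and $65e^{1/e}<2^7\le p^{-7}$, we get
\[
\Delta_k\log(1+t)\ge\kappa\log b-\log(65/p^2)-1/e>9\log(1/p).
\]
As $32K/p^2\le p^{-8}$, this proves \eqref{gap}.

\emph{Step 2: $\sum_kr_k\le d$.} We use the following observation. If $\by\by^T\preceq\bA_l$, then
\begin{equation}\label{delete}
\log\det\bM_i-\log\det(\bM_i-p_{i,l}\by\by^T)\le\mathbf{1}\{l\in\cK_i\}\,\big[L(\bA_l)-L(\bA_l-\by\by^T)\big].
\end{equation}
It follows from $\bM_i-p_{i,l}\by\by^T\succeq p_{i,l}(\bI+\bA_l-\by\by^T)$ and the identity $\det(\bC+\bv\bv^T)=(1+\bv^T\bC^{-1}\bv)\det\bC$.

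Suppose that $\sum_kr_k>d$. Write $\bA_k=\bx_k\bx_k^T+\bY_k\bY_k^T$. Here $\bx_k$ and the $r_k-1$ columns of $\bY_k$ are orthogonal eigenvectors whose squared norms are their eigenvalues, and $\|\bx_k\|^2=t_{k,1}$. There are more than $d$ such vectors in total, so there is a nontrivial relation
\[
\sum_k(\alpha_k\bx_k+\bY_k\bv_k)=\bm0 .
\]
Regard it as a sum of at most $2K$ blocks, and scale it so that the largest of the numbers $|\alpha_k|$, $\|\bv_k\|$ is $1$. Let $\bh$ be a term that attains this maximum, and let $k$ be its class. Thus $\bh=\pm\bx_k$, or $\bh=\bY_k\bv_k$ with $\|\bv_k\|=1$.

Let $\bm{E}$ be the sum of the matrices $\bx_l\bx_l^T$ and $\bY_l\bY_l^T$ over all the other blocks. The Cauchy--Schwarz inequality gives $\bh\bh^T\preceq(2K-1)\bm{E}$. Also, $\bh\bh^T$ is dominated by the matrix of its own block. For $i\in\cC$ we therefore have $\bM_i-p_{i,k}\bh\bh^T\succeq\bI+p\bm{E}$, so that $\bh^T(\bM_i-p_{i,k}\bh\bh^T)^{-1}\bh\le(2K-1)/p$. Consequently,
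\begin{equation}\label{cheap}
\det(\bM_i-p_{i,k}\bh\bh^T)\ge\frac{p}{2K}\det\bM_i\qquad(i\in\cC).
\end{equation}

\emph{Case 1: $\bh=\bY_k\bv_k$.} The matrix
\[
\bB=\bA_k-\bh\bh^T=\bx_k\bx_k^T+\bY_k(\bI-\bv_k\bv_k^T)\bY_k^T
\]
has rank $r_k-1$ and satisfies $\bm0\preceq\bB\preceq\bA_k$. Monotonicity of eigenvalues gives $G:=L(\bA_k)-L(\bB)\ge\log(1+t_{k,r_k})$. Replace $\bA_k$ by the feasible matrix
\[
\bA_k'=\bB+\|\bh\|^2\bx_k\bx_k^T/\|\bx_k\|^2\succeq\bB .
\]
The vector $\bx_k$ is an eigenvector of $\bB$ with eigenvalue $t_{k,1}\ge\|\bh\|^2$, so $L(\bA_k')\le L(\bB)+\log2$. Use \eqref{cheap} in the complete nodes and \eqref{delete} in the others. Then $\Phi$ increases by at least
\[
\pi_k(G-\log2)-\omega_kG-\log(2K/p)\ge\Delta_kG-\log(4K/p).
\]
This is positive by \eqref{gap}, a contradiction.

\emph{Case 2: $\bh=\pm\bx_k$.} Put $\bx=\bx_k$. If $r_k\ge2$, let $l=k$. Otherwise choose any $l$ with $r_l\ge2$, which exists because $\sum_lr_l>d\ge K$. Let $\by$ be a column of $\bY_l$, and let $t=\|\by\|^2$. In both situations $t\le\|\bx\|^2$, since $\|\bx\|^2=a$ when $r_k=1$. For an angle $\theta$, put
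\[
\bz_\theta=(\bx\cos\theta+\by\sin\theta)/\sqrt2 .
\]
Then $\|\bz_\theta\|\le\|\bx\|$, and $\bz_\theta\ne\bm0$ for almost every $\theta$.

Construct a new solution as follows. Subtract $\bx\bx^T$ from class $k$ and $\by\by^T$ from class $l$. Add $\lambda\bz_\theta\bz_\theta^T$ to class $k$, where $\lambda$ is chosen to restore its trace, so that $\lambda\ge1$. If $l\ne k$, also add $t\bx_l\bx_l^T/\|\bx_l\|^2$ to class $l$. The only change in the spectra is that the eigenvalues $t_{l,1}$ and $t$ of class $l$ become $t_{l,1}+t$ and $0$. Indeed, for $l=k$ the vector $\bz_\theta$ is orthogonal to the remaining columns of $\bY_k$, and for $l\ne k$ class $k$ keeps rank one. The new solution is feasible. As $t\le t_{l,1}$, the term $L(\bA_l)$ decreases by at least $\log(1+t)-\log2$.

To control the local matrices, put
\[
\bC_i=\bM_i-p_{i,k}\bx\bx^T-p_{i,l}\by\by^T\succeq\bI,\qquad
D_i(\bv)=\det(\bC_i+p_{i,k}\bv\bv^T)=(1+p_{i,k}\bv^T\bC_i^{-1}\bv)\det\bC_i .
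\]
The new matrices satisfy $\det\bM_i'\ge D_i(\bz_\theta)$. After writing $1=\cos^2\theta+\sin^2\theta$, the function $D_i(\bz_\theta)$ is a positive definite quadratic form in $(\cos\theta,\sin\theta)$. Its diagonal entries are at least $D_i(\bx)/2$ and $D_i(\by)/2$, and so is its largest eigenvalue. Hence, for some angle $\theta_i$,
\[
D_i(\bz_\theta)\ge\tfrac12\max\{D_i(\bx),D_i(\by)\}\cos^2(\theta-\theta_i).
\]
Let $\theta$ be uniform on the circle. The mean of $\log\cos^2\theta$ is $-\log4$, so
\[
\mathbb{E}\log\det\bM_i'\ge\log\max\{D_i(\bx),D_i(\by)\}-\log8 .
\]
For $i\notin\cC$ we use $D_i(\bx)=\det(\bM_i-p_{i,l}\by\by^T)$ and \eqref{delete}, whose bracket equals $\log(1+t)$. For $i\in\cC$ we use \eqref{cheap}:
\[
D_i(\by)\ge p\det(\bC_i+p_{i,l}\by\by^T)=p\det(\bM_i-p_{i,k}\bx\bx^T)\ge\frac{p^2}{2K}\det\bM_i .
\]
The expected increase of $\Phi$ is therefore at least
\[
(\pi_l-\omega_l)\log(1+t)-\log2-\log8-\log(2K/p^2)=\Delta_l\log(1+t)-\log(32K/p^2).
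\]
This is positive by \eqref{gap}, so some $\theta$ improves on $\bA$. This contradiction completes Step 2.

\emph{Step 3: Structure of the optimum.} By Step 2 the rank vector fits, so $\bA$ is separated and flat by Lemma~\ref{l2}. Since $\cC\ne\emptyset$, it is discriminative. Every $\br$ admissible in \eqref{alloc} is realized by discriminative flat solutions, and each of them has value $\sum_kg_k(r_k)$. An optimum exists by compactness, so the characterization follows.

Finally, \eqref{chi}, the bounds $\max\{0,\log x-1\}\le\chi(x)\le\log(1+x)$ and \eqref{prec2} give
\[
f_k(b)-bf_k'(b)\ge W(\log(pb)-1)-\pi_k\log(2b)\ge W\big[\beta_k\log b-\log(2e/p)\big]>0 .
\]
Thus $b>\tau_k$, that is, $d<a/\tau_k$. Each $g_k$ is then strictly increasing on $[1,d]$, and every solution of \eqref{alloc} has $\sum_kr_k=\min\{d,\sum_kd_k\}$.

\emph{Part 2).} We use Theorem~\ref{t3}, whose proof does not depend on Theorem~\ref{t2}. Let $\br\in\cB$ satisfy $\sum_lr_l\le d$. All entries are positive, so $r_k<d$, and $r(\cK_i)<d$ in every incomplete node. Increasing $r_k$ by one stays in $\cB$ and increases $\Gamma$ by at least $\omega_k-\pi_k>0$. So $\br$ does not maximize $\Gamma$. For small $\epsilon$, every optimal solution therefore has $\sum_lr_l>d$, and it cannot be discriminative. \qed

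\subsection{Proof of Proposition \ref{p2}}
Take two nodes of equal size, with at least three samples of each class, and with proportions
\[
(p,\ \alpha,\ 1-\alpha-p)\qquad\text{and}\qquad(2\alpha-p,\ \alpha,\ 1-3\alpha+p).
\]
The global proportions are $(\alpha,\alpha,1-2\alpha)$, so $\kappa=\alpha(1-\alpha)$. At the stated precision, $b=p^{-1/(4\alpha)}\ge1/p\ge4$ and $a=3b$.

A discriminative solution has $\bA_k=a\be_k\be_k^T$ for an orthonormal basis $\be_1,\be_2,\be_3$. Replace $\bA_2$ by $\frac a2(\be_1\be_1^T+\be_2\be_2^T)$. Both $\bM_i$ remain diagonal in this basis. Their second entries shrink by a factor of at most $2$, and no other entry decreases. Since $pa\ge1$, the first entry of $\bM_1$ grows by a factor of at least $(\alpha a/2)/(1+pa)\ge\alpha/(4p)$. The term $L(\bA_2)$ grows by
\[
\log\frac{(1+a/2)^2}{1+a}\le\log(1+a/4)\le\log b .
\]
So $\Phi$ increases by at least
\[
\frac12\log\frac{\alpha}{4p}-\log2-\alpha\log b=\frac12\log\frac{\alpha}{16\sqrt p}>0,
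\]
and no discriminative solution is optimal. The last claim follows from $11\kappa\ge33\alpha/4>8\alpha$. \qed

\subsection{Proof of Theorem \ref{t3}}
The rank vector of a separated solution fits by definition, and Lemma~\ref{l2} gives the converse and flatness. It remains to prove the rank law.

Suppose that it fails. Then there are optimal solutions for a sequence $\epsilon\to0$ whose rank vectors do not attain $\Gamma^*=\max_{\cB}\Gamma$. Pass to a subsequence along which every $t_{k,j}$ converges in $[0,\infty]$. In this proof, let $r_k$ denote the number of indices $j$ with $t_{k,j}\to\infty$. Since $t_{k,1}\ge b$, we have $\br\in\cB$. We reach a contradiction by showing that $\Gamma(\br)=\Gamma^*$ and that eventually $\rank\bA_k=r_k$ for all $k$. All $O(1)$ terms are bounded along the sequence.

\emph{Step 1: A lower bound.} Let $\br^*\in\cB$ attain $\Gamma^*$. Choose $\sum_kr_k^*$ vectors in $\mathbb{R}^d$ such that any $d$ or fewer are independent, and assign $r_k^*$ of them to class $k$. Let $\bP_k$ project onto their span. Then $\sum_kp_{i,k}\bP_k/r_k^*$ has rank $\min\{d,r^*(\cK_i)\}$. Comparison with the feasible matrices $a\bP_k/r_k^*$ gives
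\begin{equation}\label{lower}
\Phi(\bA)\ge\Gamma^*\log(1+b)-O(1).
\end{equation}

\emph{Step 2: An exact expression for $\Phi$.} List the eigenvalues $t_{k,j}$ with $k\in\cK_i$ and $j\le d$ as $s_{i,1}\ge s_{i,2}\ge\cdots$. On unit vectors orthogonal to the eigenvectors of the first $j-1$ entries, the quadratic form of each $\bA_k$, $k\in\cK_i$, is at most $s_{i,j}$. As $\sum_kp_{i,k}=1$, the Courant--Fischer theorem shows that the $j$-th largest eigenvalue of $\bM_i$ satisfies $\lambda_j(\bM_i)\le1+s_{i,j}$. Hence
\[
\delta_i=\sum_{j=1}^d\log\frac{1+s_{i,j}}{\lambda_j(\bM_i)}
\]
is a sum of nonnegative terms. Let $n_k(s)=\#\{j:t_{k,j}>s\}$. From $\log(1+t)=\int_0^t(1+s)^{-1}ds$ we obtain
\[
\Phi(\bA)=\int_0^a\frac{\Gamma(\bm{n}(s))}{1+s}\,ds-\sum_iw_i\delta_i .
\]
The interval $[b,a]$ contributes $O(1)$, because $a=db$. For $0\le s<b$ we have $\bm{n}(s)\in\cB$. Together with \eqref{lower}, this gives
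\begin{equation}\label{defect}
\int_0^b\frac{\Gamma^*-\Gamma(\bm{n}(s))}{1+s}\,ds+\sum_iw_i\delta_i=O(1),
\end{equation}
where the integrand and all $\delta_i$ are nonnegative.

We have $\bm{n}(s)=\br$ on a subinterval of $[0,b)$ whose left end is fixed and whose right end tends to infinity. So \eqref{defect} forces $\Gamma(\br)=\Gamma^*$. If $r(\cK_i)\ge d$, then $s_{i,d}\to\infty$, and $\delta_i=O(1)$ gives $\lambda_d(\bM_i)\to\infty$. Thus
\begin{equation}\label{full}
\bM_i^{-1}\to\bm0\qquad\text{whenever } r(\cK_i)\ge d .
\end{equation}

\emph{Step 3: The bounded eigenvalues vanish.} Suppose that $\rank\bA_k>r_k$ for some $k$ along a further subsequence. Then $t_{k,r_k+1}$ is positive and has a finite limit $\bar t\ge0$. Also $r_k<d_k$, so increasing $r_k$ by one stays in $\cB$ and cannot increase $\Gamma$. With $J=\{i:k\in\cK_i,\ r(\cK_i)<d\}$, this means
\[
\sum_{i\in J}w_i\le\pi_k .
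\]
Apply Lemma~\ref{l3} to the eigenvalue $t_{k,r_k+1}$ and pass to the limit, using \eqref{full} for the holders of class $k$ outside $J$. We obtain
\[
\frac{\pi_k}{1+\bar t}\le\sum_{i\in J}\frac{w_ip_{i,k}}{1+p_{i,k}\bar t}.
\]
This is impossible if $J$ is empty. Otherwise, since $p_{i,k}<1$, the right side is strictly less than $\sum_{i\in J}w_i/(1+\bar t)\le\pi_k/(1+\bar t)$, which is again impossible. Hence eventually $\rank\bA_k=r_k$ for all $k$, and the proof is complete. \qed

\end{document}
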